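\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1.\enspace}}
\DeclareMathOperator{\tr}{tr}

\title{A Tight Quadratic Separation between Multiplicative and ReLU Networks for Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplication gates are widely believed to save neurons in the approximation of smooth functions. We prove that they do, and we determine the size of the saving. We consider Barron's class and periodic bandlimited functions in high dimension, with inputs given to finitely many bits. To reach $L_2$ error $\eps$, ReLU networks need $\Omega(\eps^{-2})$ neurons, whatever their depth and weights. For multiplicative networks, $\eps^{-1}$ neurons are necessary and sufficient, up to factors logarithmic in $1/\eps$, the dimension and the input resolution. For Lebesgue measure and constant error, we give a function that is computed by $2d+1$ multiplicative neurons and cannot be approximated by $d^2/4$ ReLU neurons. Among networks with bounded weights and bounded neuron values, no larger gap is possible.
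\end{abstract}

\section{Introduction}

Self-attention \citep{vaswani} and hypernetworks \citep{ha} multiply the outputs of neurons, an operation that a multilayered perceptron can only imitate. It is natural to ask how much this operation adds to the expressive power of a network.

\citet{bgd} isolated the question by studying networks whose only non-linearity is the product of two neurons. For bandlimited functions they reached $L_2$ error $\eps$ with $\cO(\eps^{-2}\log(1/\eps))$ neurons, where the ReLU construction of \citet{myd} uses $\cO(\eps^{-2}\log^2(1/\eps))$. For a Sobolev-type ball of order $r$ their bounds are $\cO(d\eps^{-2-1/r})$ with multiplications and $\cO(d^2\eps^{-2-2/r})$ with ReLUs. They concluded that multiplicative networks are more efficient. All four estimates are upper bounds, however, and they leave open whether a better ReLU construction removes the advantage.

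The common factor $\eps^{-2}$ is the Monte Carlo rate. It comes from Maurey's sampling argument \citep{pisier}, which \citet{barron} used to approximate functions whose Fourier transform has a finite first moment. Later work improves the exponent for shallow networks \citep{sx} and for deep ReLU networks \citep{my}, by amounts that vanish as the dimension grows.

The known separations concern other regimes. The function $x^2$ takes one multiplication and $\Omega(\log(1/\eps))$ ReLU neurons \citep{yarotsky,ls}, and there are related gaps for rational networks \citep{bnt,tt}. These lower bounds require an error exponentially small in the size of the network. \citet{ds} separated smooth gates from threshold gates on a Boolean function, with a logarithmic lower bound. \citet{vrps} proved linear lower bounds for ReLU networks of any depth through communication complexity. We know of no earlier result showing that multiplication changes the exponent of $1/\eps$ for a smoothness class.

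In this paper we prove such a result. Let the input be uniform on a grid with $q$ points per coordinate, and let $d\ge\eps^{-2}$. Up to powers of $\log(dq/\eps)$, Barron's class takes $\eps^{-2}$ ReLU neurons and $\eps^{-1}$ multiplicative neurons (Theorem~\ref{thm:main}). The same holds for periodic bandlimited functions when $q$ is a fixed power of two. Multiplicative networks of depth $L\le1/\eps$ need about $\eps^{-2}/L$ neurons, whereas depth does not help ReLU networks. Finite precision is essential to this statement: under Lebesgue measure both models need $\Omega(\min(d,\eps^{-2}))$ neurons (Theorem~\ref{thm:leb}). For oscillating targets a quadratic gap does appear under Lebesgue measure, already at constant error, and it is the largest possible for bounded networks (Theorem~\ref{thm:gap}). Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\begin{tabular}{|ccccc|}
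\hline
Space & Measure & Model & \# neurons & Reference\\
\hline
Bandlimited & Lebesgue & ReLU & $\cO(\eps^{-2}\log^2\frac1\eps)$ & \citet{myd}\\
Bandlimited & Lebesgue & Multiplicative & $\cO(\eps^{-2}\log\frac1\eps)$ & \citet{bgd}\\
$\cB$ & any & Sigmoidal & $\cO(d\eps^{-2})$ & \citet{barron}\\
\hline
$\cB$, $\cP$ & grid & ReLU, any depth & $\tilde\Theta(\eps^{-2})$ & Theorem~\ref{thm:main}\\
$\cB$, $\cP$ & grid & Multiplicative & $\tilde\Theta(\eps^{-1})$ & Theorem~\ref{thm:main}\\
$\cB$ & Lebesgue & Multiplicative & $\tilde\cO(d+\eps^{-1})$ & Theorem~\ref{thm:leb}\\
\hline
\end{tabular}
\caption{Neuron counts for Barron's class $\cB$, periodic bandlimited functions $\cP$ and general bandlimited functions. A tilde hides logarithmic factors. The grid rows assume $d\ge\eps^{-2}$ and, for $\cP$, a fixed number of bits per coordinate.}
\label{tab}
\end{table}

\section{Problem Setup}

Let $d\ge2$ and $B=[0,1]^d$. For an integer $q\ge2$, let $\mu_q$ be the uniform probability measure on the grid
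\[
\Omega_q=\{0,1/q,\dots,1-1/q\}^d .
\]
Thus $q=2^b$ describes inputs with $b$ bits per coordinate. We write $L_2(B)$ when the measure is Lebesgue measure. Throughout, $0<\eps<1/2$ and $\Lambda=\log(2dq/\eps)$. The symbol $|\cdot|$ denotes the Euclidean norm. The constants $c,C>0$ and those in $\cO(\cdot)$ are absolute.

\subsection{Target Function Spaces}

\head{Periodic bandlimited functions} Let $\cP$ consist of the finite sums
\[
f(x)=\operatorname{Re}\sum_{v\in\Z^d}c_v e^{2\pi i v\cdot x},\qquad \sum_v|c_v|\le1 .
\]
These are the periodic counterparts of the bandlimited functions of \citet{bgd}, with the Fourier kernel and $C_F\le1$. The set $\Omega_q$ is the Nyquist grid of the band $[-\pi q,\pi q]^d$.

\head{Barron's class} Let $\cB$ consist of the functions
\[
f(x)=\operatorname{Re}\int_{\R^d}e^{i\omega\cdot x}\,\mathrm d\nu(\omega),\qquad \int_{\R^d}\max(1,|\omega|)\,\mathrm d|\nu|(\omega)\le1,
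\]
where $\nu$ is a complex measure. The Sobolev-type ball $\cB_{1,1}$ of \citet{bgd} is contained in $2\cB$.

\head{A hard function} For $2m\le d$ put
\[
h_m(x)=\frac1m\sum_{i=1}^m\cos(2\pi x_i)\cos(2\pi x_{m+i}).
\]
Like an attention score, this is the inner product of two embeddings. Its frequencies have norm $2\pi\sqrt2<9$, so $h_m/9\in\cB\cap\cP$. For small $\eta>0$ the function $e^{-\eta|x|^2}h_m/9$ lies in $\cB_{1,1}$, and it tends to $h_m/9$ uniformly on $B$. Our upper and lower bounds for $\cB$ therefore hold for $\cB_{1,1}$ as well.

\subsection{Neural Network Architectures}

Following \citet{bgd}, we measure a network by its depth $L$ and its number $G$ of hidden neurons.

\begin{definition}[ReLU network]
A ReLU network is a sequence of $G$ neurons. Each applies $\max(0,\cdot)$ to an affine function of the input and of all earlier neurons. The output is an affine function of the input and the neurons.
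\end{definition}

This includes multilayered perceptrons of every depth, with arbitrary real weights and skip connections. Networks with another continuous, piecewise linear activation having finitely many pieces reduce to this model at a constant factor in $G$.

\begin{definition}[Multiplicative network, \citealp{bgd}]
A multiplicative network of depth $L$ has layers $y_i\in\R^{p_i}$, with $y_0=x$ and $p_L=1$, given by
\[
y_{i,j}=\langle w_{i,j},y_{i-1}\rangle+a_{i,j}\,y_{i-1,j_1}\,y_{i-1,j_2}+b_{i,j}.
\]
The indices $j_1,j_2$ depend on the neuron and may coincide. The output is $y_L$, and $G=p_1+\dots+p_{L-1}$.
\end{definition}

The \emph{weight} of a neuron is $\|w\|_1+|a|+|b|$. For $R\ge1$, a network is \emph{$R$-bounded} if its hidden neurons have weight at most $3$ and take values in $[-1,1]$ on $B$, and its output neuron has weight at most $R$. Our lower bounds do not assume boundedness.

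The \emph{majorant} $\bar P$ of a network computing a polynomial $P$ is the polynomial computed when all its parameters are replaced by their absolute values. We abbreviate $\bar P(A,\dots,A)$ to $\bar P(A)$. The Chebyshev polynomial $T_{2^n}$ is the $n$-th iterate of $y\mapsto2y^2-1$.

\section{Representation Power of Multiplicative Neural Networks}

Sampling reduces a target function to a sum of about $\eps^{-2}$ terms of the same form. The earlier constructions devote a subnetwork to each term. The next lemma lets one subnetwork evaluate $K$ terms at once. Proofs not given in this section are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:pack}
Let $U\ge2$ and $D\ge1$. Let $P\in\Z[a_1,\dots,a_r]$ satisfy $P(0)=0$. Suppose that $P$ is computed by a multiplicative network with $S$ neurons in all, and that $\bar P(A)\le(UA)^D$ for every $A\ge1$. For $j\le m$ let $\ell_j(x)=W_j(qx)+b_j$, where $W_j\in\Z^{r\times d}$ and $b_j\in\Z^r$ have entries in $[-U,U]$.

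Then for every $\theta\in\R$, $\delta\in(0,1)$ and integer $K\ge1$ there is a $1$-bounded network $F$ with
\[
\Big|F(x)-\sin\Big(2\pi\theta\sum_{j=1}^mP(\ell_j(x))\Big)\Big|\le\delta\qquad(x\in\Omega_q).
\]
Its depth is $L=\cO\big(S+KD^2\log(mUdq/\delta)\big)$, and it has $\cO\big(\lceil m/K\rceil(S+r)+L\big)$ neurons.
\end{lemma}

The proof stores $K$ arguments as the residues of one integer. The first layer produces such integers directly. The residues are never extracted individually, because one sine of very high frequency reads off their sum.

Packing by the Chinese remainder theorem is standard in homomorphic encryption \citep{sv}. Reading distant digits by iterating a quadratic map is the method of \citet{ks}; see also \citet{yz}. The split into $\sqrt m$ groups of $\sqrt m$ terms resembles the inner product protocol of \citet{aw}.

\head{Approximation of bandlimited functions} A member of $\cP$ can have degree $d$ on the grid, as the parity function does. Modulo a power of two its terms have logarithmic degree, and this suffices for Lemma~\ref{lem:pack}. The same phenomenon underlies modulus amplification in circuit complexity \citep{bt}.

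\begin{theorem}\label{thm:band}
Let $q$ be a power of two, $f\in\cP$ and $K\ge1$ an integer. There is a $(6/\eps)$-bounded multiplicative network $F$ with $\|F-f\|_{L_2(\mu_q)}\le\eps$, of depth $\cO(q^2\Lambda^3K)$ and with $\cO\big(q^2\Lambda^3(\eps^{-2}/K+K)\big)$ neurons.
\end{theorem}

\head{Approximation of smooth functions} In Barron's class the frequencies are arbitrary real vectors. A term of frequency $\lambda$ needs degree about $\lambda$, so it is $\lambda^2$ times more expensive to pack. The moment condition lets us use $\lambda^2$ times fewer such terms, and the two effects cancel.

\begin{theorem}\label{thm:barron}
Let $q\ge2$, $f\in\cB$ and $K\ge1$ an integer. There is a $(2/\eps)$-bounded multiplicative network $F$ with $\|F-f\|_{L_2(\mu_q)}\le\eps$, of depth $\cO(\Lambda^4K)$ and with $\cO\big(\Lambda^5(\eps^{-2}/K+K)\big)$ neurons.
\end{theorem}

\begin{proof}
\emph{Sampling.} Write $f(x)=\int\cos(\omega\cdot x+\beta(\omega))\,\mathrm d|\nu|$. For $s\ge0$ let $\gamma_s$ be the $|\nu|$-mass of the shell $2^s\le\max(1,|\omega|)<2^{s+1}$. Then $\sum_s2^s\gamma_s\le1$. Discarding the shells with $2^s>4/\eps$ changes $f$ by at most $\eps/4$.

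From each remaining shell of positive mass, draw $m_s=\lceil16\cdot4^{-s}\eps^{-2}\rceil\le32\cdot4^{-s}\eps^{-2}$ independent frequencies with law proportional to $|\nu|$. Put
\[
g_s(x)=\frac1{m_s}\sum_{j=1}^{m_s}\cos z_j(x),\qquad z_j(x)=\omega_j\cdot x+\beta_j .
\]
The expected squared distance between $\sum_s\gamma_sg_s$ and the truncated function is at most $\sum_s\gamma_s^2/m_s\le\eps^2/16$. Fix a sample that meets this bound. Since $\sum_s\gamma_s\le1$, it remains to approximate each $g_s$ within $\eps/2$. We shift each $\beta_j$ by a multiple of $2\pi$ so that $|\E_{\mu_q}z_j|\le\pi$.

\emph{Shells with $4^s>K$.} The coefficients of $z_j$ have absolute sum $\cO(\sqrt d/\eps)$. One linear neuron followed by the chain of Lemma~\ref{lem:cos} in Appendix~\ref{app:proofs} gives $\cos z_j$ within $\eps/2$, using $\cO(\Lambda)$ neurons. One more neuron averages over $j$. The total is $\cO(\Lambda m_s)=\cO(\Lambda\eps^{-2}/K)$.

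\emph{Shells with $4^s\le K$.} Let $R=2/\eps$. Choose $t=\cO(\sqrt\Lambda)$ with $2m_se^{-2t^2}\le(\eps/8R)^2$. By Hoeffding's inequality, all the bounds $|z_j|\le2^{s+1}t+\pi$ hold outside a set $E$ with $\mu_q(E)\le(\eps/8R)^2$.

Let $N=\lceil16(dq+1)/\eps\rceil$ and define the integer-valued functions
\[
u_j(x)=\lfloor N\omega_j/q\rfloor\cdot(qx)+\lfloor N\beta_j\rfloor ,
\]
where the floor is taken coordinatewise. Then $|u_j/N-z_j|\le\eps/16$. Let $\kappa$ be least with $2^\kappa\ge2^{s+1}t+\pi+1$, so that $|u_j|\le2^\kappa N$ outside $E$.

Let $C_n$ be the Taylor polynomial of the cosine of even degree $n$. It maps $[-1,1]$ into $[1/2,1]$, with error at most $2^{-n}$. Choose $n=\cO(\Lambda)$ with $4^\kappa2^{-n}\le\eps/16$, and set
\[
p(u)=T_{2^\kappa}\big(C_n(u/2^\kappa N)\big),\qquad \tau(x)=\frac1{m_s}\sum_jp(u_j(x)).
\]
Since $T_{2^\kappa}$ is $4^\kappa$-Lipschitz on $[-1,1]$, we have $|\tau|\le1$ and $|\tau-g_s|\le\eps/8$ outside $E$.

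We next clear denominators. With $\Delta=n!\,(2^\kappa N)^n$, let
\[
P_0(u)=\Delta\,C_n(u/2^\kappa N),\qquad P_{i+1}=2P_i^2-\Delta^{2^{i+1}},\qquad P(a,u)=aP_\kappa(u).
\]
These polynomials have integer coefficients, and $P_\kappa=\Delta^{2^\kappa}p$. Horner's rule and the recursion compute $P$ with $S=\cO(n+\kappa)=\cO(\Lambda)$ neurons. For $A\ge1$ we have $\bar P_0(A)\le2\Delta A^n$ and $\bar P_i(A)\ge\Delta^{2^i}$. Hence $\bar P_{i+1}\le3\bar P_i^2$, and $\bar P_\kappa(A)\le(6\Delta A^n)^{2^\kappa}$.

The hypotheses of Lemma~\ref{lem:pack} thus hold for $\ell_j=(1,u_j)$, with
\[
D=n2^\kappa+1=\cO(2^s\Lambda^{3/2}),\qquad \log U=\cO(\Lambda).
\]
Apply the lemma with $\lfloor K/4^s\rfloor$ in place of $K$, with $\theta=(2\pi Rm_s\Delta^{2^\kappa})^{-1}$ and with $\delta=\eps/16R$. It gives a network $F_s$ of depth $\cO(\Lambda^4K)$, with $\cO(\Lambda\eps^{-2}/K+\Lambda^4K)$ neurons, such that $|RF_s-R\sin(\tau/R)|\le\eps/16$ on $\Omega_q$.

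Outside $E$ we have $|R\sin(\tau/R)-\tau|\le1/(6R^2)\le\eps/16$, and therefore $|RF_s-g_s|\le\eps/4$. On $E$ this difference is at most $2R$. So $\|RF_s-g_s\|_{L_2(\mu_q)}\le\eps/2$.

\emph{Assembly.} Pad the $\cO(\Lambda)$ shell networks to a common depth with single identity neurons, and place them in parallel. The output neuron adds them with coefficients $\gamma_s$ or $R\gamma_s$, so its weight is at most $R$.
\end{proof}

\head{Lower bounds} The function $h_m$ is hard for both models, to different degrees.

\begin{theorem}\label{thm:relu}
If a ReLU network $F$ with $G$ neurons satisfies $\|F-h_m\|_{L_2(\mu_q)}<1/(16\sqrt m)$, then $G>m/200000$.
\end{theorem}

\begin{theorem}\label{thm:mult}
If a multiplicative network $F$ of depth $L$ with $G$ neurons satisfies $\|F-h_m\|_{L_2(\mu_q)}<1/(16\sqrt m)$, then $(G+1)L\ge cm$. In particular, $G+1\ge\sqrt{cm}$.
\end{theorem}

Theorem~\ref{thm:relu} follows the communication approach of \citet{nisan} and \citet{vrps}. Its estimate for inner products on large rectangles is of the kind developed for the gap Hamming problem \citep{cr,sherstov}. Theorem~\ref{thm:mult} counts sign patterns, as in \citet{gj}.

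Let $G_{\rm ReLU}(\mathcal U,\eps)$ and $G_{\rm mult}(\mathcal U,\eps)$ be the least numbers of neurons with which the two models approximate every member of $\mathcal U$ within $\eps$ in $L_2(\mu_q)$. We can now state the main result.

\begin{theorem}\label{thm:main}
There is $\eps_0>0$ such that, for all $\eps\le\eps_0$, $d\ge\eps^{-2}$ and $q\ge2$,
\[
\frac c{\eps^2}\le G_{\rm ReLU}(\cB,\eps)\le\frac{C\Lambda^9}{\eps^2},\qquad
\frac c{\eps}\le G_{\rm mult}(\cB,\eps)\le\frac{C\Lambda^5}{\eps}.
\]
If $q$ is a power of two, the same bounds hold for $\cP$ with $C$ replaced by $Cq^4$.
\end{theorem}

\begin{proof}
For the lower bounds take $m=\lfloor(200\eps)^{-2}\rfloor$. An $\eps$-approximation of $h_m/9$ yields an approximation of $h_m$ with error at most $9\eps<1/(16\sqrt m)$, so Theorems~\ref{thm:relu} and~\ref{thm:mult} apply. The upper bounds on $G_{\rm mult}$ are Theorems~\ref{thm:band} and~\ref{thm:barron} with $K=\lceil1/\eps\rceil$. For $G_{\rm ReLU}$, use those theorems with $K=1$ and error $\eps/2$, and then apply Theorem~\ref{thm:gap}(a) below.
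\end{proof}

Varying $K$ gives the whole trade-off for $\cB$. If the depth is limited to $L$, where $C\Lambda^4\le L\le1/\eps$, the optimal number of multiplicative neurons is $\eps^{-2}/L$ up to powers of $\Lambda$.

The upper bounds also hold for any activation $\psi$ that is $C^2$ near a point $t_0$ with $\psi''(t_0)\ne0$. Indeed, $\psi(t_0+\eta v)+\psi(t_0-\eta v)-2\psi(t_0)$, divided by $\eta^2\psi''(t_0)$, tends to $v^2$ locally uniformly as $\eta\to0$. Products and affine functions are differences of two squares, so eight $\psi$-neurons replace one multiplicative neuron to any accuracy. With unrestricted weights, sigmoid, $\tanh$ and GELU networks therefore have the same quadratic advantage over ReLU networks.

\head{Lebesgue measure} With real inputs, the first layer can no longer store several coordinates in one neuron. The network must first round its input, which costs about one neuron per coordinate.

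\begin{theorem}\label{thm:leb}
(a) Every $f\in\cB$ is approximated within $\eps$ in $L_2(B)$ by a multiplicative network with $\cO\big((d+\eps^{-1})\log^5(d/\eps)\big)$ neurons.

(b) Let $F$ be a multiplicative network, or a layered network with any activation and no skip connections. If $\|F-h_m\|_{L_2(B)}<1/(400\sqrt m)$, then the first layer of $F$ has more than $m/6$ neurons.
\end{theorem}

Taking $m=\min(\lfloor d/2\rfloor,\lfloor(4000\eps)^{-2}\rfloor)$ in (b) shows that (a) is optimal up to logarithms when $\eps^{-1}\le d\le\eps^{-2}$.

\head{The largest possible gap} Finally we drop the smoothness assumption and compare the two models directly.

\begin{theorem}\label{thm:gap}
(a) An $R$-bounded multiplicative network of depth $L$ with $G\ge1$ neurons is approximated within $\eps$, uniformly on $B$, by a ReLU network with $\cO\big(G(L+\log(R/\eps))\big)$ neurons.

(b) Let $n\ge6\log_2d+56$. The function $f(x)=T_{2^n}(|x|^2/d)$ is computed exactly by a $1$-bounded multiplicative network with $d+n+1$ neurons and $\cO(d+n)$ non-zero parameters. Every ReLU network $F$ with at most $dn/4$ neurons satisfies $\|F-f\|_{L_2(B)}\ge1/2$.
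\end{theorem}

Part (a) is a direct application of the product network of \citet{yarotsky}. Since $L\le G+1$, it gives $\cO(G^2)$ ReLU neurons for fixed $R$ and $\eps$. Part (b) with $n=d$ shows that this order cannot be improved. Counting linear pieces along one line \citep{telgarsky,ss} would give only $\Omega(n)$. The additional factor $d$ comes from counting cells by volume.

\section{Conclusions}

The advantage of multiplication proposed by \citet{bgd} holds against ReLU networks of every depth. For Barron's class and periodic bandlimited functions, in high dimension and with finite-precision inputs, multiplication halves the exponent of $1/\eps$. For bounded networks at constant error, the worst-case price of replacing multiplications by ReLUs is exactly quadratic.

Theorem~\ref{thm:main} counts neurons. Its networks have a dense first layer with weights of high precision, so it asserts no saving in bits; see \citet{mx} for that measure. We do not know whether unbounded multiplicative networks admit a larger gap than that of Theorem~\ref{thm:gap}. We have also not determined the gap for non-periodic bandlimited functions, for the balls $\cB_{2r,2}$, or for $\cB$ under Lebesgue measure when $d$ is much smaller than $\eps^{-2}$.

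\appendix

\section{Examples}

\begin{example}
Let $q=2$ and $d=2m\ge4$. On the grid, $\xi_j=\cos(2\pi x_j)=1-2(qx_j)\in\{\pm1\}$, so $mh_m$ is the inner product of two sign vectors. Apply Lemma~\ref{lem:pack} with $P(a,b)=ab$, $\ell_j=(\xi_j,\xi_{m+j})$, $\theta=1/(2\pi m^2)$, $\delta=1/(2m^2)$ and $K=\lceil\sqrt{m/\log m}\,\rceil$. Then $|mF-h_m|\le1/m$ at every grid point, and $F$ has $\cO(\sqrt{m\log m})$ neurons. By Theorem~\ref{thm:relu}, a ReLU network needs $\Omega(m)$ neurons even for root mean square error $1/(17\sqrt m)$. The identity $ab=1-|a-b|$ on $\{\pm1\}$ shows that $2m$ ReLU neurons suffice.
\end{example}

\section{Proofs}\label{app:proofs}

\begin{lemma}\label{lem:cos}
Let $Z\ge1$ and $\delta\in(0,1)$. There is a chain of $\cO(\log(2Z/\delta))$ neurons, one per layer, that maps each $s\in[-1,1]$ to within $\delta$ of $\cos(Zs)$. The neurons have weight at most $3$ and values in $[-1,1]$.
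\end{lemma}

\begin{proof}
Let $t$ be least with $4^t\ge Z^3/\delta$, and put $v=Zs/2^{t+1}$, so that $|v|\le1/2$. The first neuron computes $1-2v^2=\cos(2\arcsin v)$. After $t$ applications of $y\mapsto2y^2-1$ we have $\cos(2^{t+1}\arcsin v)$. Since $|\arcsin v-v|\le|v|^3$, the error is at most $Z^3/4^{t+1}\le\delta$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pack}]
We may assume $K\le m$. Let $n=\lceil m/K\rceil$. Append zero maps to the list of the $\ell_j$, which does not change the sum, and index the list as $\ell_{g,k}$ with $g\le n$ and $k\le K$. For $x\in\Omega_q$ the integers $Y_k(x)=\sum_gP(\ell_{g,k}(x))$ satisfy
\[
\sum_k|Y_k(x)|\le Y:=2m\big(U^2(dq+1)\big)^D .
\]
Choose distinct primes $\pi_1,\dots,\pi_K\ge4\pi Y/\delta$. As $K\le Y$, Chebyshev's estimates allow $\log\pi_k=\cO(\log(Y/\delta))$. Let $Q$ be their product.

By the Chinese remainder theorem, for each $g$ there are integer arrays $W^g,b^g$ with entries in $[0,Q)$ such that $W^g\equiv W_{g,k}$ and $b^g\equiv b_{g,k}\pmod{\pi_k}$ for all $k$. Put
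\[
X(x)=\sum_{g=1}^nP\big(W^g(qx)+b^g\big).
\]
For $x\in\Omega_q$ the vector $qx$ is integral, and $P$ has integer coefficients. So $X(x)$ is an integer, and $X(x)\equiv Y_k(x)\pmod{\pi_k}$. Let $\alpha$ be the fractional part of $\sum_k\lfloor\theta\pi_k\rfloor/\pi_k$. Then
\[
\alpha X(x)\equiv\sum_k\frac{\lfloor\theta\pi_k\rfloor}{\pi_k}\,Y_k(x)\pmod 1 .
\]
The right side differs from $\theta\sum_kY_k(x)$ by at most $Y/\min_k\pi_k\le\delta/4\pi$. Hence $\sin(2\pi\alpha X)$ is within $\delta/2$ of the required function.

We now build the network. Let $A=Q(dq+1)$. The first layer consists of the $nr$ coordinates of $(W^g(qx)+b^g)/A$, each of weight at most $1$. It feeds $n$ parallel copies of the network for $P$, in which every neuron is divided by the value of its own majorant at $A$. Neurons with zero majorant vanish identically and are set to zero. Each rescaled neuron has weight at most $1$, so by induction its values on $B$ lie in $[-1,1]$.

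Let $Z=2\pi n\bar P(A)+2$. One neuron of weight at most $1$ computes $s=(2\pi\alpha X-\pi/2)/Z$. Lemma~\ref{lem:cos} approximates $\cos(Zs)=\sin(2\pi\alpha X)$ within $\delta/2$, and the output neuron copies the result. The size bounds follow from
\[
\log Z=\cO\big(\log m+D\log(UA)\big)=\cO\big(KD^2\log(mUdq/\delta)\big).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:band}]
Let $\gamma=\sum_v|c_v|$, which we may assume positive, and let $m=\lceil16/\eps^2\rceil$. Sample $m$ frequencies independently with probabilities $|c_v|/\gamma$. For some sample, the function
\[
g(x)=\frac\gamma m\sum_{j=1}^m\cos(2\pi v_j\cdot x+\beta_j)
\]
satisfies $\|f-g\|_{L_2(\mu_q)}\le m^{-1/2}\le\eps/4$. On the grid we may reduce the entries of $v_j$ to $[0,q)$. Then $u_j=v_j\cdot(qx)$ is a non-negative integer.

Let $N=\lceil16/\eps\rceil$, and write $[\cdot]$ for rounding toward zero. Put
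\[
a_j=[N\gamma\cos\beta_j],\quad b_j=[-N\gamma\sin\beta_j],\quad \varphi_1(u)=[N\cos(2\pi u/q)],\quad \varphi_2(u)=[N\sin(2\pi u/q)].
\]
Let $H=\sum_j(a_j\varphi_1(u_j)+b_j\varphi_2(u_j))$ and $\tau=H/(mN^2)$. Then $|\tau-g|\le4/N\le\eps/4$ and $|\tau|\le2$. Choose an integer $e=\cO(\Lambda)$ such that $R=2^e/(2\pi mN^2)$ lies in $[3/\eps,6/\eps]$. Then
\begin{equation}\label{eq:sine}
|R\sin(2\pi H/2^e)-\tau|=|R\sin(\tau/R)-\tau|\le\frac{8}{6R^2}\le\frac\eps4 .
\end{equation}
So $H$ is needed only modulo $2^e$.

Let $\varphi:\Z\to\Z$ have period $q$, and let $\nabla\varphi(u)=\varphi(u+1)-\varphi(u)$. Since $q$ is a power of two, $(z-1)^q\equiv z^q-1\pmod2$. Thus $\nabla^q\varphi$ is twice an integer-valued function of period $q$. By iteration, $\nabla^j\varphi\equiv0\pmod{2^e}$ for all $j\ge J:=qe$. Newton's interpolation formula now gives
\[
\varphi(u)\equiv\sum_{j<J}r_j\binom uj\pmod{2^e}\qquad(u=0,1,2,\dots),
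\]
with integers $0\le r_j<2^e$. Let $\tilde\varphi\in\Z[u]$ be $J!$ times the right side. The coefficients of $\binom uj$ have absolute sum $1$, so those of $\tilde\varphi$ have absolute sum at most $J2^eJ!\le(2J)^{J+1}$.

Horner's rule computes $P(a,b,u)=a\tilde\varphi_1(u)+b\tilde\varphi_2(u)$ with $S=\cO(J)$ neurons. The hypotheses of Lemma~\ref{lem:pack} hold with $\ell_j=(a_j,b_j,u_j)$, $U=\max(2J,N)$ and $D=J+2=\cO(q\Lambda)$. For $\theta=1/(2^eJ!)$ we have $\theta\sum_jP(\ell_j)\equiv H/2^e\pmod1$. Apply the lemma with $\delta=\eps/4R$ and multiply the output by $R$. By \eqref{eq:sine} the total error is at most $\eps$. The size bounds are those of the lemma.
\end{proof}

\head{Notation for the lower bounds} Fix the coordinates beyond the first $2m$ at values that do not increase the error. Write the remaining input as $(x,y)$, with $m$ coordinates in each part, and let $\mu$ be the law of either part. Put $\xi=(\cos2\pi x_i)_{i\le m}$ and $\eta=(\cos2\pi y_i)_{i\le m}$, so that $mh_m=\langle\xi,\eta\rangle$. On every grid, and under Lebesgue measure, the coordinates of $\xi$ and $\eta$ are independent. They lie in $[-1,1]$ and have mean zero and a common variance $\sigma^2\ge1/2$.

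\begin{proof}[\bf Proof of Theorem~\ref{thm:relu}]
A \emph{rectangle} is a product $S\times T$ of subsets of the $m$-dimensional grid. A function is \emph{additive} on it if it has the form $a(x)+b(y)$ there.

\emph{Step 1. If $\mu(S)\mu(T)\ge e^{-m/8192}$ and $F$ is additive on $S\times T$, then the mean of $(F-h_m)^2$ over $S\times T$ is at least $1/(128m)$.}

Let $\bar\xi$ and $\Sigma_S$ be the mean and covariance of $\xi$ given $x\in S$. Define $\bar\eta$ and $\Sigma_T$ similarly. On the rectangle, $\langle\xi-\bar\xi,\eta-\bar\eta\rangle$ is orthogonal to all additive functions, and it differs from $mh_m$ by an additive function. Its mean square is $\tr(\Sigma_S\Sigma_T)$. So it suffices to prove $\tr(\Sigma_S\Sigma_T)\ge m/128$.

We use the inequality of \citet{marton}: a product measure $\mu$ on $m$ coordinates and any measure $\mu'$ admit a coupling with expected Hamming distance at most $\sqrt{m\,\mathrm{KL}(\mu'\|\mu)/2}$. For $\mu'=\mu(\cdot\mid S)$ the divergence is $\ln(1/\mu(S))\le m/8192$. Hence the conditioned vector $\xi$ can be coupled with an unconditioned copy $\xi'$ so that $\E|\xi-\xi'|^2\le4\cdot m/128=m/32$.

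Take an orthonormal eigenbasis of $\Sigma_S$, and let $v$ be a basis vector with eigenvalue below $1/8$. The standard deviation of $\langle v,\xi\rangle$ is below $1/\sqrt8$, and that of $\langle v,\xi'\rangle$ is $\sigma\ge2/\sqrt8$. Therefore $\E\langle v,\xi-\xi'\rangle^2\ge1/8$, and there are at most $m/4$ such vectors $v$.

It follows that $\Sigma_S\succeq\Pi_S/8$ for an orthogonal projection $\Pi_S$ of rank at least $3m/4$. The same holds for $T$. The ranges of the two projections meet in dimension at least $m/2$, so $\tr(\Sigma_S\Sigma_T)\ge\tr(\Pi_S\Pi_T)/64\ge m/128$.

This settles the case $G=0$, and we now assume $G\ge1$.

\emph{Step 2. There are disjoint rectangles of total measure at least $1/2$, each of measure at least $4^{-16G-1}$, on each of which $F$ is additive.}

We refine a partition into rectangles in rounds, starting from the whole space. Each rectangle carries a counter $k$, initially $0$. We maintain that each of the first $k$ pre-activations is either positive throughout the rectangle or non-positive throughout it. The first $k$ neurons are then additive there. If $k=G$, then $F$ is additive, and we call the rectangle finished.

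On an unfinished rectangle $S\times T$, the next pre-activation has the form $a(x)+b(y)$. Let $a_0$ be a median of $a$ on $S$, and $b_0$ a median of $b$ on $T$. If $a_0+b_0>0$, the pre-activation is positive on $\{a\ge a_0\}\times\{b\ge b_0\}$. Otherwise it is non-positive on $\{a\le a_0\}\times\{b\le b_0\}$. In both cases we obtain a subrectangle with at least a quarter of the measure. Split $S$ and $T$ accordingly. This gives at most four rectangles, and we increase the counter of the distinguished one.

Follow the rectangle containing a random input. Until it is finished, its counter increases in each round with conditional probability at least $1/4$. The expected number of rounds is thus at most $4G$. By Markov's inequality, after $16G$ rounds the finished rectangles have total measure at least $3/4$. There are at most $4^{16G}$ rectangles at that time, so those of measure below $4^{-16G-1}$ have total measure at most $1/4$. This proves Step 2.

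If $G\le m/200000$, then $(16G+1)\ln4\le m/8192$. The two steps then give $\|F-h_m\|_{L_2(\mu_q)}^2\ge1/(256m)$, contrary to the hypothesis.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:mult}]
Define $g_i(x)=m\sigma^{-2}\,\E_y[F(x,y)\eta_i]$. The functions $\eta_i/\sigma$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\E|g-\xi|^2\le m^2\sigma^{-2}\|F-h_m\|^2\le2m^2\|F-h_m\|^2 .
\end{equation}
Here the right side is at most $m/128$. Let $s_i(x)=1$ if $g_i(x)>0$, and $s_i(x)=-1$ otherwise. Whenever $s_i\xi_i<0$ we have $|\xi_i|\le|g_i-\xi_i|$. Hence
\[
\E\langle s,\xi\rangle\ge\E\|\xi\|_1-2\,\E\|g-\xi\|_1\ge\frac m2-\frac{2m}{\sqrt{128}}\ge\frac m4 .
\]
Suppose $s(x)$ takes $Z$ values. For each fixed sign vector, its inner product with $\xi$ is sub-Gaussian with variance proxy $m$. So $\E\langle s,\xi\rangle\le\sqrt{2m\ln Z}$, and $\ln Z\ge m/32$.

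Each first-layer neuron depends on $x$ through at most three linear forms, which do not depend on $y$. Thus the $g_i$ are polynomials of degree at most $2^L$ in a common list of $n=3p_1$ linear forms. By the theorem of \citet{warren}, in the form given by \citet{gj}, $m$ polynomials of degree at most $D$ in $n\le m$ real variables have at most $(8eDm/n)^n$ sign vectors in $\{-1,0,1\}^m$. So either $n>m$, or
\[
nL\ln2+n\ln(8em/n)\ge m/32 .
\]
There is an absolute $c_0\in(0,1)$ such that the second term is at most $m/64$ when $n\le c_0m$. In all cases, then, $nL\ge\min(c_0,1/64)\,m$. Since $p_1\le G+1$ and $L\le G+1$, both claims follow.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:leb}]
(a) It suffices to reach error $4\eps$. Choose $q=2^b\in[\sqrt d/\eps,2\sqrt d/\eps]$. The rounding map $x\mapsto\lfloor qx\rfloor/q$ sends Lebesgue measure to $\mu_q$. It changes $f$ by at most $\eps$, since $f$ is $1$-Lipschitz. Let $F$ be the network of Theorem~\ref{thm:barron} with $K=\lceil1/\eps\rceil$, let $L$ be its depth, and let $R=2/\eps$. On $B$, the function $F$ is bounded by $R$ and is $R6^L$-Lipschitz for the maximum norm. Put
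\[
\gamma=\frac{\eps^2}{2qd(R+1)^2},\qquad \delta=\min\Big(\frac\gamma{2q},\frac\eps{R6^L}\Big).
\]

The map $\chi(t)=3t^2-2t^3$ preserves $[0,1]$. It satisfies $\chi(1-t)=1-\chi(t)$, and $\chi(t)\le\min(t,3t^2)$ on $[0,1/2]$. On $[1/4,3/4]$ it multiplies the distance from $1/2$ by at least $11/8$. So for some $k=\cO(\log(1/\gamma)+\log\log(1/\delta))=\cO(\Lambda)$, its $k$-th iterate $\chi_k$ is within $\delta$ of $\mathbf 1[t>1/2]$ whenever $|t-1/2|\ge\gamma/2$. Define
\[
t_0=t,\qquad t_{l+1}=2t_l-\chi_k(t_l),\qquad \rho(t)=\sum_{l<b}2^{-l-1}\chi_k(t_l).
\]
All these values lie in $[0,1]$, and $\rho$ is computed with $\cO(bk)$ neurons.

Suppose $t$ has distance at least $\gamma$ from $q^{-1}\Z$. For $l<b$, the fractional part of $2^lt$ then has distance at least $\gamma$ from $1/2$. By induction, $t_l$ is within $(2^l-1)\delta\le\gamma/2$ of that fractional part, and $\chi_k(t_l)$ is within $\delta$ of the corresponding binary digit. Hence $|\rho(t)-\lfloor qt\rfloor/q|\le\delta$.

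Apply $\rho$ to each coordinate and then apply $F$. The result is within $\eps$ of $F(\lfloor qx\rfloor/q)$ outside a set of volume at most $2qd\gamma$. On that set it differs from $f$ by at most $R+1$, which contributes at most $\eps$ to the $L_2$ error. The total error is at most $4\eps$, and we have added $\cO(d\Lambda^2)$ neurons to $F$.

(b) Suppose the first layer has at most $m/6$ neurons. Then the vector $g$ in \eqref{eq:bessel} is a function of $Ax$, where $A$ has $n\le m/2$ orthonormal rows. Complete $A$ to an orthogonal matrix by rows $A'$. Put $v_i=\operatorname{Var}(x_i\mid Ax)$ and $V=\sum_i\E v_i$. Write $\mathsf h$ for differential entropy. Gaussians maximize $\mathsf h$ for a given total variance, so
\[
0=\mathsf h(Ax)+\mathsf h(A'x\mid Ax)\le\frac n2\ln\frac{2\pi e}{12}+\frac{m-n}2\ln\frac{2\pi eV}{m-n}.
\]
As $n\le m-n$ and $2\pi e>12$, this gives $V\ge12(m-n)/(2\pi e)^2\ge m/50$.

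Given $Ax$, the vector $x$ is uniform on a convex set, so $x_i$ is log-concave. If $v_i>0$, its density is at most $v_i^{-1/2}$ \citep[Lemma 5.5]{lv}. For $t,t'\in[0,1/2]$ we have $|\cos2\pi t-\cos2\pi t'|\ge8(t-t')^2$. So for any $z\in\R$ and $\delta>0$, the set $\{t\in[0,1]:|\cos2\pi t-z|\le\delta\}$ has length at most $\sqrt\delta$.

Taking $\delta=v_i/4$ yields $\E[(\xi_i-g_i)^2\mid Ax]\ge v_i^2/32$. By Jensen's inequality, $\E|g-\xi|^2\ge m/(32\cdot50^2)$. Now \eqref{eq:bessel} gives $\|F-h_m\|_{L_2(B)}\ge1/(400\sqrt m)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gap}]
(a) By \citet[Proposition 3]{yarotsky}, $\cO(\log(2/\delta))$ ReLU neurons approximate a product on $[-2,2]^2$ within $\delta$. Replace every product by such a network, with $\delta=\eps/(R9^L)$. Let $e_i$ be the largest error in layer $i$. Then $e_0=0$, and in the hidden layers $e_{i+1}\le3(3e_i+\delta)$ as long as $e_i\le1$. Thus $e_i\le3\delta(9^i-1)/8\le1$ for $i<L$. The output error is at most $R(3e_{L-1}+\delta)\le\eps$.

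(b) The network squares the $d$ inputs, averages the squares, and applies $y\mapsto2y^2-1$ exactly $n$ times.

Let $F$ be a ReLU network with $G\le dn/4$ neurons. Its activation patterns divide $B$ into at most $2^G$ convex cells, on each of which $F$ is affine. The cells of volume below $2^{-G-3}$ have total volume at most $1/8$. Let $\mathcal C$ be the closure of any other cell. Its diameter $\Delta$ satisfies $\Delta\ge\operatorname{vol}(\mathcal C)^{1/d}\ge2^{-n/4}/8$.

Cut $\mathcal C$ into chords parallel to a diameter. Chord length is a concave function on the projection $\mathcal C'$ of $\mathcal C$ along that direction, with maximum $\Delta$. Comparison with a cone gives $\operatorname{vol}(\mathcal C)\ge\Delta\operatorname{vol}_{d-1}(\mathcal C')/d$. So the chords shorter than $\Delta/8d$ account for at most $1/8$ of the volume of $\mathcal C$. Altogether, chords of length at least $2^{-n/4}/(64d)$ fill a volume of at least $(7/8)^2>3/4$. By Fubini's theorem it suffices to show that $(f-F)^2$ has mean at least $1/3$ on each such chord $I$.

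Parametrize $I$ by arc length, and let $s=|x|^2/d$. In the interior of $I$ we have $0\le s<1$ and $s''=2/d$. There $f=\cos\phi$ with $\phi=2^n\arccos s$, and
\[
-\phi''=2^n\Big(\frac{s''}{\sqrt{1-s^2}}+\frac{s\,s'^2}{(1-s^2)^{3/2}}\Big)\ge\lambda:=\frac{2^n}d .
\]
Van der Corput's lemma \citep[Chapter VIII]{stein} states that $|\phi''|\ge\lambda$ implies $|\int_Je^{i\phi}|\le8\lambda^{-1/2}$ on every subinterval $J$. The same bound holds for $2\phi$. Put
\[
\varrho=48\lambda^{-1/2}/|I|\le3072\,d^{3/2}2^{-n/4}\le1/4 .
\]
Then $f^2=(1+\cos2\phi)/2$ has mean at least $1/2-\varrho/12$ on $I$.

Let $M$ be the root mean square of $F$ on $I$. Since $F$ is affine there, $\sup_I|F|\le2M$. Integration by parts gives $|\int_IfF|\le24\lambda^{-1/2}\sup_I|F|\le\varrho M|I|$. The mean of $(f-F)^2$ on $I$ is therefore at least
\[
\frac12-\frac\varrho{12}-2\varrho M+M^2\ge\frac12-\frac\varrho{12}-\varrho^2>\frac13 .\qedhere
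\]
\end{proof}

\end{document}
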